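# All-pairs minimum range cuts in logarithmic parallel time and near-linear work

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a connected undirected multigraph with $n$ vertices, $m=n^{O(1)}$ edges and real edge weights, we compute an $O(n)$ size representation of minimum range $s$–$t$ cuts for all pairs $s,t$. For any fixed $\varepsilon>0$, our randomized algorithm takes $O(\log n)$ time and $O(m+n\log^{2+\varepsilon}n)$ work on an arbitrary CRCW PRAM with polynomial address space. It succeeds with high probability and never gives a wrong answer. A deterministic version takes $O(\log n)$ time with $O(m+n^{1+\varepsilon})$ processors. The algorithm of Dai, Imai, Iwano, Katoh, Ohtsuka and Yoshimura needs $O(\log^2 n)$ time and $O(n^2)$ processors for a single pair. We also reduce the sequential time for all pairs from Katoh and Iwano's $O(n^2)$ to $O(m+n\log n\log\log n)$.

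## 1. Introduction

This paper shows that the minimum range $s$–$t$ cut problem can be solved for all pairs at once by a randomized parallel algorithm with logarithmic time and near-linear work.

Let $G=(V,E)$ be a connected undirected multigraph with $n\ge 3$ vertices, $m$ edges and real edge weights $w(\cdot)$. A *cut* consists of the edges between a nonempty proper subset of $V$ and its complement. Its *range* is its largest weight minus its smallest weight. We write $r(s,t)$ for the least range of a cut separating $s$ from $t$. A cut attaining this value is a *minimum range $s$–$t$ cut*, and a cut of least range overall is a *minimum range cut*.

Katoh and Iwano [15] find either kind of cut in optimal $\Theta(m+n\log n)$ sequential time. For all pairs, they build an ancestor tree in the sense of Cheng and Hu [6]. The tree has size $O(n)$, but its construction takes $O(n^2)$ time, and we know of no earlier subquadratic bound. Dai et al. [10] use minimum range cuts in a heuristic for minimum cuts. Their Theorem 3 finds one minimum range cut, or one minimum range $s$–$t$ cut, in $O(\log^2 n)$ time with $O(n^2)$ processors on an arbitrary CRCW PRAM. Both quadratic bounds presuppose $m=O(n^2)$.

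For a single cut, standard tools already lower the processor count. Eppstein's offline spanning tree recursion [11], run with the parallel algorithm of Chong, Han and Lam [8], gives $O(\log^2 n)$ time with linearly many processors. Anderson, Blelloch and Tangwongsan [1] treat related sliding window problems in parallel. Karczmarz and Łącki [14] use a similar recursion to test whether two vertices stay connected through a sequence of graphs. We improve on this single-cut benchmark both by reducing the time and by treating all pairs.

Our output is a *range list*. It refers to $n-1$ cuts, ranked by range and each described by its lightest and heaviest edge. The list consists of an ordering $v_1,\dots,v_n$ of $V$ and integers $d_1,\dots,d_{n-1}$ such that, for all $j<l$, the cut of rank $\min\{d_j,\dots,d_{l-1}\}$ is a minimum range $v_j$–$v_l$ cut. With a table for interval minima, one processor obtains any $r(s,t)$ in constant time. An optimal vertex partition for a given pair costs one connectivity computation on $O(n)$ edges.

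For every fixed $\varepsilon>0$, we compute a range list within the following bounds.

| Algorithm | Time | Processors |
|---|---|---|
| Randomized (Theorem 10) | $O(\log n)$ | $O(m/\log n+n\log^{1+\varepsilon}n)$ |
| Deterministic (Theorem 4) | $O(\log n)$ | $O(m+n^{1+\varepsilon})$ |
| Deterministic (Theorem 4) | $O(\log^2 n)$ | $O(m)$ |
| Deterministic (Theorem 12) | $O(m+n\log n\log\log n)$ | $1$ |

Throughout, $m=n^{O(1)}$, and weights are compared and subtracted in unit time. The parallel model is the arbitrary CRCW PRAM with $O(\log n)$-bit integers and polynomial address space. The randomized algorithm draws random words in unit time and reports failure with polynomially small probability. Logarithms are to base 2 unless indicated.

Our approach gives each vertex a string of $n-1$ bits, so that the first difference between two strings identifies an optimal cut for that pair. We sort the strings without writing them down, using a hierarchy of contracted graphs. To reach logarithmic time, we contract these graphs only partially, and then sort on all levels concurrently with one common random order.

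Section 2 reduces the problem to sorting. Sections 3 and 4 give the deterministic and randomized parallel algorithms. Section 5 treats the sequential case, and Section 6 concludes.

## 2. New approach to the all-pairs problem

### 2.1. Critical cuts

Break ties between weights by edge number, and let $T_{\min}$ and $T_{\max}$ be the minimum and maximum spanning trees of $G$. By the cut property, the lightest edge of any cut lies in $T_{\min}$ and the heaviest lies in $T_{\max}$. We regard the two trees as disjoint by duplicating their common edges.

Let $a_1,\dots,a_{n-1}$ be the edges of $T_{\min}$ from lightest to heaviest, and give $a_i$ the *key* $i$. Give the edges of $T_{\max}$ the keys $n,\dots,2n-2$ from heaviest to lightest. From now on, MST means minimum spanning tree (or forest) with respect to keys.

For $0\le i<n$, put $H_i=T_{\max}\cup\{a_1,\dots,a_i\}$, and let $S_i$ be the MST of $H_i$. The edges $a_1,\dots,a_i$ form a forest with the smallest keys, so they all lie in $S_i$. Hence
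$$S_i=S_{i-1}+a_i-b_i\qquad\text{for some } b_i\in T_{\max}.$$
An edge that leaves the tree never returns, so the $b_i$ are distinct. The forest $S_{i-1}\cap S_i$ has two components. The cut of $G$ between them is the *critical cut* $C_i$, and $\chi_i(v)\in\{0,1\}$ denotes the side containing $v$.

**Lemma 1.** *The lightest edge of $C_i$ is $a_i$, and the heaviest is $b_i$.*

**Proof.** The edge $a_i$ crosses the cut, while $a_1,\dots,a_{i-1}$ lie in $S_{i-1}\cap S_i$ and do not. Since $C_i$ is the fundamental cut of $b_i$ in $S_{i-1}$, the edge $b_i$ has the smallest key among the crossing edges of $H_{i-1}$. It is therefore the heaviest crossing edge of $T_{\max}$. □

The next fact is essentially due to Katoh and Iwano [15]. We prove it by the usual argument for minimal span bases of linear codes [17].

**Lemma 2.** *For all $s\ne t$, some critical cut is a minimum range $s$–$t$ cut.*

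**Proof.** The cuts and the empty set form a vector space of dimension $n-1$ over $GF(2)$. The critical cuts have distinct lightest edges, so they form a basis. Write a minimum range $s$–$t$ cut as $C=\bigoplus_{i\in Y}C_i$.

The lightest of the edges $a_i$, $i\in Y$, occurs in exactly one summand and hence in $C$. The same holds for the heaviest of the edges $b_i$, $i\in Y$. Thus no summand has larger range than $C$. A fixed $s$–$t$ path has an odd number of edges in $C$, and so in some summand. That summand separates $s$ from $t$. □

Rank the critical cuts by increasing range, breaking ties by index. By Lemma 2, the cut of rank 1 is a minimum range cut. The *code* of $v$ is the string of bits $\chi_i(v)$ in order of rank. Let $\delta(u,v)$ be the first rank at which the codes of $u$ and $v$ differ, or $\infty$ if there is none. For $s\neq t$, the cut of rank $\delta(s,t)$ is a minimum range $s$–$t$ cut, again by Lemma 2.

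Whenever the codes of $x,y,z$ are in lexicographic order, we have
$$\delta(x,z)=\min\{\delta(x,y),\delta(y,z)\}.\tag{1}$$
Sorting $V$ by code and setting $d_k=\delta(v_k,v_{k+1})$ therefore gives a range list.

To recover a partition for $s,t$, let $C_i$ be the cut named by the list. Delete from $T_{\min}\cup T_{\max}$ all edges with weights in $[w(a_i),w(b_i)]$, and let $X$ be the component of $s$. Then $t\notin X$. The lightest and heaviest edges of $G$ leaving $X$ were both deleted, so this cut has range at most $r(s,t)$ and is optimal.

### 2.2. A hierarchy of minors

The codes have $n(n-1)$ bits in total. We represent them through contractions and deletions, following Eppstein [11].

Let $I=[p,q]$ be an interval of indices in $[1,n-1]$. A *minor for $I$* is a pair $(Z,F)$ of disjoint edge sets satisfying
$$Z\subseteq S_{p-1}\cap S_q,\qquad S_{p-1}\subseteq Z\cup F\subseteq H_{p-1}.$$
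Its vertex set $V_I$ consists of the components of $(V,Z)$, regarded as subsets of $V$. It has the *fixed* edges $F$ and the *open* edges $a_p,\dots,a_q$. We store one record for each of these vertices and edges. The set $Z$ is not stored.

**Lemma 3.** *Let $(Z,F)$ be a minor for $I=[p,q]$.*

(a) *For $p-1\le i\le q$, we have $Z\subseteq S_i$, and $S_i-Z$ is the MST of $F\cup\{a_p,\dots,a_i\}$ on $V_I$.*

(b) *For $i\in I$, the function $\chi_i$ is constant on each member of $V_I$.*

(c) *If $J=[p',q']\subseteq I$, then $(Z,F\cup\{a_p,\dots,a_{p'-1}\})$ is a minor for $J$.*

**Proof.** Since removed edges never return, $Z\subseteq S_{p-1}\cap S_q\subseteq S_i$. Moreover,
$$S_i\subseteq S_{p-1}\cup\{a_p,\dots,a_i\}\subseteq Z\cup F\cup\{a_p,\dots,a_i\}\subseteq H_i.$$
The graph in (a) thus arises from $H_i$ by deleting edges outside its MST and contracting edges inside it, which proves (a). Part (b) follows from $Z\subseteq S_{i-1}\cap S_i$. The same inclusions for $i=p'-1$ and $i=q'$ give (c). □

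Fix an integer $K$ with $2\le K\le n$, and put $L=\lceil\log_K(n-1)\rceil$. On *level* $d=0,\dots,L$, divide $[1,n-1]$ into consecutive intervals of length $K^{L-d}$, the last possibly shorter. These intervals form a tree in which every node has at most $K$ children and the leaves are single indices.

A *hierarchy* assigns a minor to every node. The root receives $(\emptyset,T_{\max})$, and the set $Z$ of a child contains that of its parent. For each $x\in V_I$ and each child $J$ of $I$, we store a pointer to the vertex $\pi_J(x)\in V_J$ containing $x$.

By Lemma 3(b), each $x\in V_I$ has a code formed from the bits $\chi_i$, $i\in I$, in order of rank. Let $\delta_I$ be the first rank at which two such codes differ. Let $<_I$ be their lexicographic order, with ties broken by the address of the record. Equation (1) also holds for $\delta_I$. If $I$ is not a leaf, then
$$\delta_I(x,y)=\min_{J\text{ child of }I}\delta_J(\pi_J(x),\pi_J(y)).\tag{2}$$
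When this value is finite, exactly one child attains it, and $x,y$ are ordered as their images in that child.

All our algorithms follow Fig. 1.

**Procedure** *All-Pairs-Range-Cuts*
```
(1) Find T_min and T_max, and assign the keys.
(2) Build a hierarchy.
(3) At each leaf {i}, find b_i and χ_i. Rank the critical cuts.
(4) For every node I, sort V_I by <_I.
(5) Return the sorted set V and the values δ of consecutive vertices.
```
Fig. 1. Algorithm All-Pairs-Range-Cuts.

## 3. Deterministic parallel algorithm

We use three known results. On inputs of size $N$, sorting [9], minimum spanning forests [8] and connected components [20] each take $O(\log N)$ deterministic time with $O(N)$ processors.

For (1), these give $O(\log n)$ time with $O(m)$ processors.

For (2), we give each $I=[p,q]$ the *exact* minor
$$Z=S_{p-1}\cap S_q,\qquad F=S_{p-1}-S_q=\{b_i:i\in I\}.$$
It has $|I|+1$ vertices and $2|I|$ edges. For a child $[p',q']$, Lemma 3(a) yields $S_{p'-1}-Z$ and $S_{q'}-Z$ by two MST computations in the parent's minor. Contracting their common edges and keeping the other edges of these two trees gives the child's exact minor and the pointers to it. A whole level takes $O(\log n)$ time with $O(Kn)$ processors.

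For (3), the minor of $\{i\}$ has two vertices, which are the sides of $C_i$. Its only fixed edge is $b_i$. Lemma 1 gives the ranges, and one sort gives the ranks.

For (4), we process the levels from the leaves upward. After sorting $V_J$, we record $\delta_J$ for consecutive vertices and tabulate the minima over all stretches whose length is a power of two. This takes $O(\log n)$ time with $O(|V_J|)$ processors. By Eq. (1), one processor can then evaluate $\delta_J$ in constant time.

By Eq. (2), a team of $K^2$ processors can now compare two vertices of the parent in constant time: it evaluates the at most $K$ terms and compares them pairwise. Hence a level is sorted in $O(\log n)$ time with $O(K^2n)$ processors. The values needed for (5) are those recorded at the root.

Since $L=O(\log n/\log K)$, we obtain the following.

**Theorem 4.** *Let $m=n^{O(1)}$ and $2\le K\le n$. A range list can be computed deterministically in $O(\log^2n/\log K)$ time with $O(m+K^2n)$ processors on an arbitrary CRCW PRAM. In particular, $O(m)$ processors suffice for $O(\log^2 n)$ time, and $O(m+n^{1+\varepsilon})$ processors suffice for $O(\log n)$ time, for every fixed $\varepsilon>0$.*

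## 4. Randomized parallel algorithm

Fix $0<\varepsilon\le1$ and $c\ge 1$, assume that $n$ is sufficiently large, and put $K=\lceil(\log n)^{\varepsilon/4}\rceil$. Then $L=O(\log n/\log\log n)$. We can spend only $O(\log\log n)$ time per level, so Steps (2) and (4) both need new implementations.

### 4.1. Minimum writes

Chlebus et al. [7] simulate priority writes by arbitrary writes, either with slowdown $O(\log\log n)$ or with a logarithmic factor more processors. We need a $K$-ary variant of such a simulation, which we call a *minimum write*.

**Lemma 5.** *Consider a set of requests, each consisting of a group name and a value, both nonnegative integers of $O(\log n)$ bits. With $O(K^2)$ processors per request, the least value of every nonempty group can be stored in a cell indexed by its name in constant time.*

**Proof.** We reduce $\ell$-bit values to $\lceil\ell/K\rceil$-bit values in constant time, without increasing the number of requests. After $O(1/\varepsilon)$ reductions the values have one bit, and it suffices to write first the ones and then the zeros.

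Discard duplicate requests by a concurrent write, and split each value into $K$ digits. For each prefix $u$ of its digit string, including the empty and the full one, a request of group $g$ writes its identity to the cell $(g,u)$. The successful writer *owns* $u$. Every request owns its full string. If the shortest prefix it owns is nonempty, say $u$ followed by the digit $z$, it issues one recursive request with group $(g,u)$ and value $z$.

Suppose that $uz$ occurs as a prefix in group $g$. Its owner either sends $z$ to group $(g,u)$ or owns a prefix of $u$. Thus the least digit following $u$ is the least of the following candidates:

- the recursive answer for $(g,u)$, whose cell is set to $\infty$ beforehand by its readers;
- the digits following $u$ in those values that begin with $u$ and belong to owners of prefixes of $u$.

There are $O(K)$ candidates for each $u$. A request has the least value of its group exactly when none of its $K$ digits exceeds a candidate for the preceding prefix. Its processors test this in constant time, and the request that passes writes the answer. □

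### 4.2. Deleting edges

We discard most edges outside an MST without computing the MST. The procedure is the clustering of Baswana and Sen [2], with the contractions and doubly exponential sampling rates of Biswas et al. [4]. Put $\lambda=\lceil\log\log n\rceil$.

**Lemma 6.** *In a multigraph with $k\le n$ vertices and distinct $O(\log n)$-bit keys, we can select an edge set that always contains the MST and has expected size at most $2k(\lambda+1)$. This takes $O(\lambda)$ time with $O(K^2)$ processors per vertex and edge.*

**Proof.** To *clean* a graph, delete its loops and keep only the smallest key among parallel edges. This preserves the MST. For $j=0,\dots,\lambda-1$, perform the following round.

1. Clean the graph. Mark each vertex independently with probability $p_j=2^{-2^j}$.
2. For each unmarked $x$, let $e_x$ be its edge of smallest key to a marked vertex. Select $e_x$ and all edges at $x$ with smaller keys. If $e_x$ does not exist, select all edges at $x$.
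3. Remove the selected edges. Merge each unmarked $x$ into the marked end of $e_x$, or delete $x$ if $e_x$ does not exist.

Finally, clean once more and select all remaining edges. Each round needs a constant number of minimum writes, with vertices or pairs of vertices as group names.

Consider an edge $f$ that survives a round but is outside the MST of the new graph. Its ends are joined there by a possibly empty path of smaller keys. Let $g$ be $f$ or an edge of this path. Since $g$ was not selected, any unmarked end $x$ that it had was merged along an edge $e_x$ of smaller key than $g$. Inserting these edges into the path shows that, before the round, the ends of $f$ were joined by edges of smaller keys than $f$. So $f$ was outside the old MST as well. By induction, every edge of the original MST is eventually selected.

The expected number of vertices at the start of round $j$ is $k\prod_{i<j}p_i=2kp_j$. After cleaning, the edges at a vertex lead to distinct neighbors, so the vertex selects at most $1/p_j$ edges in expectation. Each round therefore selects at most $2k$ edges in expectation. At the end, the expected number of vertices is $2k\cdot2^{-2^\lambda}\le2k/n$, and each has fewer than $n$ edges after cleaning. □

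### 4.3. Building the hierarchy

Call a vertex of a minor *free* if no open edge is incident to it. Fig. 2 produces one level from the preceding level. Its Step (2) is Borůvka's rule with random mating [19], restricted to free vertices. All records of a level share one array, and each record carries the name of its interval.

**Procedure** *Next-Level*
```
(1)   Copy each minor to all its children, as in Lemma 3(c).
(2)   Repeat ⌈log_{4/3}(2K)⌉ times in every new minor:
(2.1)     Each vertex tosses a fair coin.
(2.2)     Each free vertex x finds its non-loop fixed edge (x,y)
          of smallest key.
(2.3)     If x has tails and y has heads, move this edge from F
          to Z and merge x into y.
(3)   Apply Lemma 6 to the fixed edges of each minor, and keep
      only the selected ones in F.
(4)   Compact the array of records.
```
Fig. 2. Algorithm Next-Level.

For (4), we use the approximate compaction of Goldberg and Zwick [13]. It moves the nonempty entries of an array of length $N$ into an array whose length is at most a constant times their number. It is deterministic and takes $O(\log\log N)$ time with $O(N/\log\log N)$ CRCW processors.

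**Lemma 7.** *With probability at least $1-n^{-c}$, a hierarchy whose arrays have total length $O(n\log n)$ can be built in $O(\log n)$ time with $O(n\log^{1+\varepsilon}n)$ processors.*

**Proof.** We first check that Fig. 2 always produces minors. Consider a minor for $[p,q]$. It has at least two vertices by Lemma 3(b), and its fixed edges connect them by Lemma 3(a). So the edge in (2.2) exists. As $x$ is free, this edge has the smallest key leaving $x$ both in $F$ and in $F\cup\{a_p,\dots,a_q\}$. By Lemma 3(a) it belongs to $S_{p-1}\cap S_q$, and it may be moved to $Z$. Step (3) retains the MST of the fixed edges, which is $S_{p-1}-Z$. The merges inside Lemma 6 are made on a scratch copy and do not change the minor.

Next, let $N_d$ be the number of vertices on level $d$. A level has $n-1$ open edges, so fewer than $2n$ of its vertices are not free. In each repetition of Step (2), a free vertex disappears with probability $1/4$, and no vertex becomes free. Consequently,
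$$\mathrm E[N_{d+1}]\le2n+\frac{1}{2K}\cdot K\,\mathrm E[N_d].$$
Since $N_0=n$, we have $\mathrm E[N_d]\le4n$ for all $d$. By Lemma 6, the array of level $d$ has length $M_d$ with $\mathrm E[M_d]=O(n\lambda)$. Thus $M=\sum_dM_d$ has expectation at most $c_0n\log n$ for a constant $c_0$.

The merges in one repetition of Step (2) form stars, so the ends of edges and the pointers $\pi_J$ are updated in constant time. Every array has polynomial length. Hence level $d+1$ is built in $O(\lambda)$ steps by $O(K^3M_d)$ processors, assigned by array position. Simulating them with $K^3n\lambda$ processors takes total time
$$O\Bigl(\sum_{d<L}\lambda\Bigl(1+\frac{M_d}{n\lambda}\Bigr)\Bigr)=O(\log n+M/n).$$

Run $\lceil c\log n\rceil$ independent trials in parallel, and abandon a trial once its total array length exceeds $2c_0n\log n$. By Markov's inequality, each trial finishes with probability at least $1/2$. We keep any finished trial. The number of processors is $O(K^3n\lambda\log n)=O(n\log^{1+\varepsilon}n)$. □

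### 4.4. Sorting on all levels concurrently

Fix the hierarchy, the functions $\chi_i$ and the ranks, and hence all the orders $<_I$. Now choose a uniformly random bijection $\tau:V\to\{1,\dots,n\}$. For $x\in V_I$, put
$$\tau(x)=\min_{v\in x}\tau(v).$$
These values are distinct within each $V_I$. They are computed along the pointers $\pi_J$ by one minimum write per level.

Let $Q_I$ be the binary search tree for $<_I$ obtained by inserting $V_I$ in increasing order of $\tau$. We build all these trees together. Each vertex holds a binary *word*, initially empty, and is initially *unplaced*. A *group* consists of all unplaced vertices of one $V_I$ with the same word. In each round, every group executes Fig. 3, reading the state at the start of that round.

**Procedure** *Split-Group*
```
(1) Find the member y with smallest τ(y).
(2) If π_J(y) is unplaced for some child J of I, end this round.
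(3) Each member x compares itself with y and stores
    D_x[j] := δ_I(x,y), where j is the length of its word.
(4) Each member x ≠ y appends 0 to its word if x <_I y,
    and 1 otherwise. The vertex y becomes placed.
```
Fig. 3. Algorithm Split-Group for a group in $V_I$.

By induction, each group is the vertex set of a subtree of $Q_I$, and its word describes the path to the root of that subtree. The word of a placed vertex describes its own position. Step (2) waits only for the images of the pivot $y$. The next lemma shows that this is enough.

**Lemma 8.** *Each of the first $O(\log n)$ rounds takes constant time with $O(K^2)$ processors per vertex of the hierarchy.*

**Proof.** Step (1) is a minimum write, and Steps (2) and (4) are immediate. At a leaf, Step (3) compares two known bits. At any other node, Eq. (2) reduces it to comparing $x'=\pi_J(x)$ with the placed vertex $y'=\pi_J(y)$ in every child $J$.

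If $x'=y'$, then $\delta_J(x',y')=\infty$. Otherwise, let $j$ be the length of the longest common prefix of their words, and let $z$ be the vertex of $Q_J$ at that position. It is $y'$ or an ancestor of $y'$, so it has been placed. Both $x'$ and $y'$ were in its group at that time, and each of them other than $z$ then received one more bit. Hence either one of them is $z$, or they lie on opposite sides of $z$. Their words determine their order, and Eq. (1) gives
$$\delta_J(x',y')=\min\{D_{x'}[j],D_{y'}[j]\}.$$

Words have $O(\log n)$ bits, so $j$ is found by constantly many lookups in a table of size $O(n)$. The table is prepared in $O(\log n)$ time with $O(n)$ processors. Pairwise comparisons then find the least of the at most $K$ answers. □

We bound the number of rounds by the backward analysis of dependence paths of Blelloch, Gu, Shun and Sun [5]. Here a path may pass from one search tree to another. The common order $\tau$ ensures that such a move never increases the value of $\tau$.

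**Lemma 9.** *With probability at least $1-n^{-c}$, all vertices are placed within $O(\log n)$ rounds.*

**Proof.** A vertex $x\in V_I$ is placed one round after the last of its *prerequisites*, or in round 1 if it has none. These are its parent in $Q_I$ and its images $\pi_J(x)$. As the maps $\pi_J$ are onto, it suffices to consider the vertices at the root of the hierarchy.

Suppose that $v\in V$ is unplaced after $h+L$ rounds. Then a chain of prerequisites starting at $v$ has at least $h+L$ steps. At most $L$ of them go *down* to a child interval, so at least $h$ go to a parent in a search tree. Truncate the chain after the $h$th parent step.

Among the vertices of $V_I$ with smaller $\tau$ than $x$, the parent of $x$ is either the nearest on its *left* or the nearest on its *right*. The chain is therefore specified by $v$, a leaf interval that determines the down steps, and a string of at most $h+L$ letters from {down, left, right}. There are at most $n^23^{h+L+1}$ specifications. Fix one. We bound the probability that all its $h$ left and right steps can be carried out.

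Let $W_t=\{u\in V:\tau(u)\le t\}$, and reveal $W_n,W_{n-1},\dots,W_0$ in this order. Each set arises from the previous one by deleting a uniformly random element. We follow the specification while keeping the current vertex $x$ intersecting the current set $W_t$. Down steps are taken immediately, since they replace $x$ by a superset.

At a left or right step, we wait for the time $t$ at which $x$ intersects $W_t$ but not $W_{t-1}$. Then $\tau(x)=t$, and the vertices of $V_I$ with smaller $\tau$ are exactly those intersecting $W_{t-1}$. The revealed sets thus determine whether the step is possible and where it leads. The new vertex intersects $W_{t-1}$.

Given everything revealed earlier, such a step occurs at time $t$ with probability at most $1/t$, because the deleted element must be the only element of $x\cap W_t$. So the probability of $h$ such steps is at most
$$\sum_{n\ge t_1>\dots>t_h\ge1}\frac1{t_1\cdots t_h}\le\frac{(1+\ln n)^h}{h!}.$$
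Summing over the specifications bounds the failure probability by
$$n^2\,3^{L+1}\Bigl(\frac{3e(1+\ln n)}{h}\Bigr)^h.$$
This is at most $n^{-c}$ when $h$ is a sufficiently large constant multiple of $\log n$. □

We can now implement Fig. 1.

For (1), we use the Las Vegas algorithm of Pettie and Ramachandran [18]. With high probability, it finds a minimum spanning forest in logarithmic time and linear work on an EREW PRAM. Constantly many runs reduce its failure probability to $n^{-c}$. We then sort the $2n-2$ tree edges.

For (2), we apply Lemma 7.

For (3), we sort the records of the last level by interval. At the leaf $\{i\}$, Lemma 3(a) gives $S_{i-1}-Z$ and $S_i-Z$ by two MST computations. Their difference identifies $b_i$, and the components of their intersection give $\chi_i$. All leaves together have $O(n\log n)$ records. By the results quoted in Section 3, this step and the ranking take $O(\log n)$ time with $O(n\log n)$ processors.

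For (4), we obtain $\tau$ by sorting random labels from a range of size $\lceil n^{c+2}\rceil$. The labels are distinct with probability at least $1-n^{-c}$, and in that case $\tau$ is uniform. Passing $\tau$ down the hierarchy and running the rounds takes $O(\log n)$ time with $O(K^3n\log n)$ processors, by Lemmas 5, 8 and 9.

For (5), the proof of Lemma 8 compares two placed vertices of $V$ and evaluates $\delta$ in constant time. One more sort produces the list.

We report failure if a step exceeds its allotted time or size. The random choices affect only these resources, so any list returned is correct. Increasing $c$ absorbs the constantly many failure events.

**Theorem 10.** *Let $m=n^{O(1)}$, and fix $\varepsilon,c>0$. On an arbitrary CRCW PRAM with polynomial address space, a randomized algorithm computes a range list in $O(\log n)$ time with $O(m/\log n+n\log^{1+\varepsilon}n)$ processors. It reports failure with probability at most $n^{-c}$ and is otherwise correct. Within the same bounds it finds the vertex partition of a minimum range cut, and of a minimum range $s$–$t$ cut for a given pair.*

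## 5. Sequential algorithm

Take $K=2$ and use exact minors. The cuts $C_i$, $i\in I$, are $|I|$ independent cuts of $G/Z$, which has $|I|+1$ vertices. They span its cut space, so distinct vertices of $V_I$ have distinct codes.

Sorting by comparisons would cost $O(n\log n)$ per level. We do better by a range reduction in the style of Kirkpatrick and Reisch [16].

**Lemma 11.** *Given the sorted orders of level $d+1$ and constant time access to its functions $\delta_J$, the same data for level $d$ can be computed in $O(n\log\log n)$ time.*

**Proof.** A node with one child inherits its data. Let $I$ have children $J_1,J_2$, and regard each $x\in V_I$ as a point $(x_1,x_2)$ of $V_{J_1}\times V_{J_2}$. Every point of this product has a code, obtained by interleaving its two codes according to rank. Equation (2) compares any two points and evaluates $\delta_I$ in constant time.

A *task* is a subset of $V_I$, given as two lists sorted by the first and second component. The initial tasks are the sets $V_I$, whose lists come from a radix sort. A task of size $N<32$ is sorted directly.

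For a larger task, put $s=\lfloor N^{1/5}\rfloor$ and $g=\lceil N/s\rceil$. For $j=1,2$, let $\Sigma_j$ consist of the $j$th components of every $g$th element of list $j$. Sort the at most $s^2$ points of the grid $\Sigma_1\times\Sigma_2$ as $\gamma_1<\gamma_2<\cdots$.

For each $x$ in the task, find $z_j\in\Sigma_j$ maximizing $\delta_{J_j}(x_j,z_j)$. By Eq. (1), it suffices to try the nearest sampled element on each side, so a scan of the lists does this. Put $z(x)=(z_1,z_2)$ and $h(x)=\delta_I(x,z(x))$. By Eq. (2), every grid point $\gamma$ satisfies $\delta_I(x,\gamma)\le h(x)$.

The grid points with $\delta_I(\gamma,z(x))\ge h(x)$ form a run $\gamma_\alpha,\dots,\gamma_\beta$. This run depends only on $z(x)$ and on the position of $h(x)$ among the values $\delta_I(\gamma_k,\gamma_{k+1})$. We tabulate all possible runs in $O(s^4)$ time and find the positions by radix sort.

If $h(x)$ is finite, every point of the run first differs from $x$ at rank $h(x)$. Every other grid point compares with $x$ as it does with $z(x)$. Thus $x$ falls immediately before or immediately after the run. Give $x$ the label
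$$\begin{cases}(\alpha,0,h(x))&\text{if } x<z(x),\\(\alpha,1,0)&\text{if } x=z(x),\\(\beta,2,-h(x))&\text{if } x>z(x).\end{cases}$$

Vertices with different labels are ordered as their labels. Only vertices in the same gap of the grid need checking. Among those labelled $(\alpha,0,\cdot)$, an earlier departure from $\gamma_\alpha$ gives a smaller code. Among those labelled $(\beta,2,\cdot)$, an earlier departure from $\gamma_\beta$ gives a larger code. Finally, vertices labelled $(k,2,\cdot)$ and $(k+1,0,\cdot)$ agree with $\gamma_k$ and $\gamma_{k+1}$, respectively, through the rank where these two grid points first differ.

Vertices with the same label and finite $h$ have equal codes through rank $h$. Let this rank belong to $J_j$, and let $x$ be one of these vertices. The elements whose $j$th component agrees with $x_j$ through rank $h$ are consecutive in list $j$. None of them is sampled, since the maximum of $\delta_{J_j}(x_j,\cdot)$ over $\Sigma_j$ is $h$. So fewer than $g=O(N^{4/5})$ vertices share the label. They become a new task, whose two lists are obtained by stable sorting on the labels.

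We process all tasks of the level together. They have at most $2n$ vertices in total, so one round, including the radix sorts, takes $O(n)$ time. After $O(\log\log n)$ rounds no task remains. We then evaluate $\delta_I$ on consecutive vertices and prepare constant time interval minimum queries in linear time [3]. □

Step (1) of Fig. 1 takes $O(m+n\log n)$ time [12]. In Step (2), the edges can be kept sorted by key, so Kruskal's algorithm with union–find builds a level within $O(n\log\log n)$ time. Step (3) is one sort, and Lemma 11 handles each of the $O(\log n)$ levels in Steps (4) and (5).

**Theorem 12.** *A range list can be computed deterministically in $O(m+n\log n\log\log n)$ time on a RAM that compares and subtracts weights in unit time.*

## 6. Conclusion

We have extended the parallel theorem of Dai et al. [10] from one pair to all pairs, while reducing the time to $O(\log n)$ and, with randomization, the work to $O(m+n\log^{2+\varepsilon}n)$. The method rests on two observations:

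(1) The all-pairs problem amounts to sorting the vertices by their sides in the critical cuts, and a hierarchy of minors represents these strings compactly.

(2) If all levels choose pivots by one random order, a chain of waiting vertices has logarithmic length with high probability, even when it runs through the whole hierarchy.

Any further reduction in time would also apply to testing graph connectivity. Indeed, replace each edge of a graph by two edges of weights 0 and 1, and add a spanning path with weights 0. The minimum range is then 0 exactly when the original graph is disconnected.

Two gaps remain in our results. The deterministic $O(\log n)$ time algorithm uses $O(m+n^{1+\varepsilon})$ processors, and we do not know whether the factor $n^\varepsilon$ can be made polylogarithmic. Also, the work in Theorem 10 exceeds the sequential bound for one cut by a factor of up to $\log^{1+\varepsilon}n$. It would be interesting to attain $O(\log n)$ time and $O(m+n\log n)$ work together.
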